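# Geometry of Policy Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the value function of a memoryless policy can be reproduced by an agent who may randomize among only $m$ actions per observation. If each observation is consistent with at most $k$ world states, then $k+1$ actions reproduce it exactly. We show that for every $m\le k$ and every discount factor $\gamma$ the worst-case error is, up to absolute constant factors,

$$\min\Big\{1,\ \frac{1}{(1-\gamma)m}+\sqrt{\frac{\log((k+1)/m)}{(1-\gamma)m}}\Big\}.$$

The main tool is a variance-sensitive approximate Carathéodory theorem that stays sharp up to the Carathéodory number.

## 1 Introduction

We ask what it costs to randomize less than partial observability requires.

In a partially observable Markov decision process (POMDP), good memoryless policies may have to be stochastic. Extending [10], Montúfar and Rauh [11] bounded the randomization that is needed. If at most $k$ world states can produce each sensor value, then the policy improvement cone of any policy contains a policy with at most $k$ actions per sensor value. That policy is at least as good from every initial state. Later work describes the attainable state-action frequencies [12] and value functions [2] as semialgebraic sets. These results are exact, and they do not say what happens when only $m<k$ actions are allowed.

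Without dynamics, this is the approximate Carathéodory problem in the maximum norm. Sampling gives an error $O(\sqrt{\log(2k)/m})$ [1]. Reis and Rothvoss [14] improved this to $O(\sqrt{\log(2k/m)/m})$, even with equal weights. Sampling without replacement has been used when most points are kept, at the price of a logarithm of the dimension [7]. Inserting the bound of [14] into the policy improvement lemma gives an error $O(H\sqrt{\log(2k/m)/m})$ for value functions, where $H=1/(1-\gamma)$.

We determine the correct order in $k$, $m$ and $H$ simultaneously. Far from the threshold, the factor $H$ can be replaced by $\sqrt H$. Near the threshold the behavior changes: giving up $j$ of the $k+1$ actions costs $(H+\sqrt{Hj})/k$, with no logarithm. In particular, giving up one action can cost as much as giving up $H$ of them. The bound near the threshold improves on [14] already for $\gamma=0$, when arbitrary convex weights are allowed.

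The dependence on $H$ comes from a total variance argument of the kind used for sample complexity in [3]. Far from the threshold we iterate partial colorings [15, 9], as in [14]. Near the threshold there are too many constraints for that method, and we weight them by Lewis weights. Lewis position has been used to balance vectors in zonotopes [6, 13], and the optimal bound of Reis [13] suggested its use here. Our problem also requires nonnegative coefficients and an error governed by the variance under the *new* policy. We obtain both from a variational argument.

## 2 Sparse Policies for POMDPs

We use the setting of [11]. A POMDP $(W,S,A,\alpha,\beta,R)$ has finite sets of world states, sensor states and actions, a sensor kernel $\beta\colon W\to\Delta_S$, a transition kernel $\alpha\colon W\times A\to\Delta_W$, and a reward $R\colon W\times A\to[0,1]$. Its *ambiguity* is $\max_s|\operatorname{supp}\beta(s|\cdot)|$. A policy $\pi$ assigns a distribution $\pi_s\in\Delta_A$ to each $s\in S$. It is *$m$-sparse* if $|\operatorname{supp}\pi_s|\le m$ for all $s$.

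Fix $\gamma\in[0,1)$ and put $H=1/(1-\gamma)$. We normalize the value functions to take values in $[0,1]$:

$$V^\pi(w)=(1-\gamma)\,\mathbb E_{\pi,w_0=w}\sum_{t\ge0}\gamma^tR(w_t,a_t),$$

$$Q^\pi(w,a)=(1-\gamma)R(w,a)+\gamma\sum_{w'}\alpha(w'|w,a)V^\pi(w').$$

We write $p[f]=\sum_ap(a)f(a)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Definition 1.** The *sparsification error* and the *sparsification loss* are

$$D(k,m,\gamma)=\sup\,\min_{\pi'}\max_w|V^\pi(w)-V^{\pi'}(w)|,$$

$$L(k,m,\gamma)=\sup\,\min_{\pi'}\max_w\big(V^\pi(w)-V^{\pi'}(w)\big)_+ .$$

The suprema run over all POMDPs of ambiguity at most $k$ and all their policies $\pi$. The minima run over $m$-sparse policies.

Thus $D$ is the largest Hausdorff distance between the set of all value functions and the set of $m$-sparse ones. The sizes of $W$, $S$ and $A$ are unrestricted. The argument of [11] shows that $L=0$ for $m\ge k$.

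Given $\pi$, define

$$f_{s,w}=Q^\pi(w,\cdot)-\pi_s[Q^\pi(w,\cdot)].$$

Then $|f_{s,w}|\le1$ and $\pi_s[f_{s,w}]=0$. The policy improvement lemma [11, Lemma 3] states that, for every $\pi'$,

$$V^{\pi'}(w)-V^\pi(w)=\mathbb E_{\pi',w_0=w}\sum_{t\ge0}\gamma^t\epsilon(w_t),\qquad \epsilon(w)=\sum_s\beta(s|w)\,\pi'_s[f_{s,w}].\tag{1}$$

**Lemma 1.** *If $m\ge k+1$, then $D(k,m,\gamma)=0$.*

*Proof.* By Carathéodory's theorem, some $\pi'_s$ with at most $k+1$ actions satisfies $\pi'_s[f_{s,w}]=0$ for all $w\in\operatorname{supp}\beta(s|\cdot)$. Then $\epsilon=0$ in (1). ∎

Our main result covers all remaining values of $m$.

**Theorem 1.** *For all integers $1\le m\le k$ and all $\gamma\in[0,1)$,*

$$D(k,m,\gamma)\asymp\min\Big\{1,\ \frac Hm+\sqrt{\frac Hm\log\frac{k+1}m}\Big\}.$$

*The loss satisfies $L\le D$. Moreover, $L\asymp D$ whenever $k\ge3m$ or $1\le k-m\le H$.*

With $j=k+1-m$, there are three regimes, each capped at $1$:

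| Actions given up | Order of $D$ |
|---|---|
| $j\le H$ | $H/m$ |
| $H\le j\le m$ | $\sqrt{Hj}/m$ |
| $j\ge m$ | $\sqrt{(H/m)\log((k+1)/m)}$ |

Sections 3 and 4 prove the upper bound, and the examples in Section 5 give the lower bounds.

## 3 Value Bounds from Policy Improvement

By (1), an error made at each step can be amplified $H$ times. An error proportional to the standard deviation of the action values is amplified only $\sqrt H$ times.

**Lemma 2.** *Let $\pi,\pi'$ be policies and $\theta,\zeta\ge0$. Suppose that*

$$|\pi'_s[f_{s,w}]|\le\theta\sqrt{\pi'_s[f_{s,w}^2]}+\zeta\qquad\text{whenever }\beta(s|w)>0 .$$

*Then $\|V^{\pi'}-V^\pi\|_\infty\le4\theta\sqrt H+4\zeta H$.*

*Proof.* We may assume $\theta\sqrt H\le1/4$, since the claim is trivial otherwise. Let $\sigma_{s,w}^2$ be the variance of $Q^\pi(w,\cdot)$ under $\pi'_s$. Since $\sqrt{\pi'_s[f_{s,w}^2]}\le\sigma_{s,w}+|\pi'_s[f_{s,w}]|$, the hypothesis gives $|\pi'_s[f_{s,w}]|\le2\theta\sigma_{s,w}+2\zeta$.

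Under the mixture $\sum_s\beta(s|w)\pi'_s$, the function $Q^\pi(w,\cdot)$ has mean $V^\pi(w)+\epsilon(w)$. Its variance $\sigma(w)^2$ is at least $\sum_s\beta(s|w)\sigma_{s,w}^2$. Hence

$$|\epsilon(w)|\le2\theta\sigma(w)+2\zeta.$$

Jensen's inequality gives $Q^\pi(w,a)^2\le1-\gamma+\gamma\sum_{w'}\alpha(w'|w,a)V^\pi(w')^2$. Therefore

$$\sigma(w)^2\le1-\gamma+\gamma\,\mathbb E_{\pi',w_0=w}\big[V^\pi(w_1)^2\big]-V^\pi(w)^2+2|\epsilon(w)|.$$

Fix an initial state and let $Z=\mathbb E_{\pi'}\sum_t\gamma^t|\epsilon(w_t)|$. When we sum the last inequality along the trajectory, the squared values telescope. This gives $\mathbb E_{\pi'}\sum_t\gamma^t\sigma(w_t)^2\le1+2Z\le(1+Z)^2$. By Cauchy–Schwarz,

$$Z\le2\theta\sqrt H\,(1+Z)+2\zeta H\le\tfrac12Z+2\theta\sqrt H+2\zeta H.$$

The claim follows from (1). ∎

## 4 Small Supports from Partial Colorings

We now construct distributions that satisfy the hypothesis of Lemma 2. Let $p\in\Delta_A$ have support size $n$, and let $f_1,\dots,f_k\colon A\to[-1,1]$. Discarding unused actions, we assume $|A|=n$. Put

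$$X=\{x\in[-1,1]^A: p[x]=0\},\qquad A_0=\{a:p(a)\le2/n\}.$$

Then $|A_0|\ge n/2$. Each $x\in X$ defines a distribution $q=p\cdot(1+x)\le2p$. If $2j$ coordinates of $x$ equal $\pm1$, then one of $x$ and $-x$ removes at least $j$ actions from the support.

**Lemma 3.** *Let $64\le n\le k+1$ and $\theta=\sqrt{32\log(128k/n)/n}$. There is a distribution $q$ with $|\operatorname{supp}q|\le7n/8$ and*

$$|q[f_i]-p[f_i]|\le\theta\sqrt{q[f_i^2]}+\theta^2\qquad\text{for all }i.$$

*Proof.* We use the theorem of Lovett and Meka [9, Theorem 4], with its tolerance sent to zero by compactness. It says that if $b_l\in\mathbb R^N$ and $c_l\ge0$ satisfy $\sum_le^{-c_l^2/16}\le N/16$, then some $x\in[-1,1]^N$ has at least $N/2$ coordinates $\pm1$ and satisfies $|\langle x,b_l\rangle|\le c_l\|b_l\|_2$ for all $l$.

Apply this in $\mathbb R^{A_0}$ to the vector $p$ with threshold $0$, and to the vectors $pf_i$ and $pf_i^2$ with threshold $4\sqrt{\log(128k/n)}$. The condition holds because $1+n/64\le n/32$. Extend $x$ by zero and choose its sign so that $q=p(1+x)$ omits at least $n/8$ actions.

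Let $\sigma_i^2=p[f_i^2]$. On $A_0$, both $pf_i$ and $pf_i^2$ have norm at most $\sigma_i\sqrt{2/n}$. Thus $|q[f_i]-p[f_i]|\le\theta\sigma_i$ and $\sigma_i^2\le q[f_i^2]+\theta\sigma_i$. The second inequality implies $\sigma_i\le\sqrt{q[f_i^2]}+\theta$. ∎

To remove only a few actions, we need a weighting of the constraints whose total mass is much smaller than $k$. We use Lewis's theorem [8] in the following form (see also [5]). For every subspace $E\subseteq\mathbb R^k$ there is a vector $\tau\ge0$, called its *Lewis weights*, with two properties:

- $\tau_i=0$ exactly when $y_i=0$ for all $y\in E$.
- For the norm $(\sum_{\tau_l>0}y_l^2/\tau_l)^{1/2}$ on $E$, the functional $y\mapsto y_i$ has norm $\tau_i$.

Write $\langle g,g'\rangle_\tau=\sum_i\tau_ig_ig'_i$ and $\hat E=\{y/\tau:y\in E\}$, with coordinatewise division and $0/0=0$. Each coordinate with $\tau_i>0$ is a functional of norm one on $(\hat E,\|\cdot\|_\tau)$. Hence, for any set $F$ of indices,

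$$\text{the form }g\mapsto\sum_{i\in F}\tau_ig_i^2\text{ on }\hat E\text{ has trace }\tau(F):=\sum_{i\in F}\tau_i.\tag{2}$$

In particular, $\sum_i\tau_i=\dim E$.

**Lemma 4.** *If $E\subseteq E'$ have Lewis weights $\tau$ and $\tau'$, then $\tau\le\tau'$.*

*Proof.* Assume $E\neq0$, and let $c=\max_{\tau_l>0}\tau_l/\tau'_l$ be attained at $i$. Choose $y\in E$ with $\sum_ly_l^2/\tau_l=1$ and $y_i=\tau_i$. Then $\sum_ly_l^2/\tau'_l\le c$, so $\tau_i=y_i\le\sqrt c\,\tau'_i$. Thus $c\le\sqrt c$. ∎

The next statement is the main step.

**Proposition 1.** *Let $j\ge1$ be an integer with $32j\le n$ and $k\le n+j$. There is a distribution $q$ with $|\operatorname{supp}q|\le n-j$ and*

$$|q[f_i]-p[f_i]|\lesssim\frac{\sqrt{j\,q[f_i^2]}+1}{n}\qquad\text{for all }i.$$

*Proof.* Put $t=8j$, $\lambda=300$ and $r_i=(t\,p[f_i^2]+\lambda^2)^{1/2}$. Define linear maps $u,v\colon\mathbb R^A\to\mathbb R^k$ by

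$$u_i(x)=\frac{n\,p[xf_i]}{\lambda r_i},\qquad v_i(x)=\frac{t\,p[xf_i^2]}{r_i^2}.$$

They measure the changes in the first and second moments. Note that $|v_i|<1$ on $X$.

*Step 1: reduction.* It suffices to find $x\in X$ with at least $2j$ coordinates $\pm1$ such that

$$|u_i(x)|+v_i(x)^2\le1+r_i^{-2}\qquad\text{for all }i.\tag{3}$$

Indeed, (3) is even in $x$, so we may assume that $q=p(1+x)$ omits at least $j$ actions. Let $\tilde r_i=(t\,q[f_i^2]+\lambda^2)^{1/2}$. Then $1\le\tilde r_i\le\sqrt2\,r_i$ and $1+v_i(x)=\tilde r_i^2/r_i^2$. So (3) gives

$$|u_i(x)|\le2(1+v_i(x))+r_i^{-2}\le3\tilde r_i^2/r_i^2.$$

Hence $n|q[f_i]-p[f_i]|=\lambda r_i|u_i(x)|\le5\lambda\tilde r_i$, as required.

If $\dim\ker u>2j$, then the polytope $X\cap\ker u$ has dimension at least $2j$, and any of its vertices is such an $x$. From now on we assume $\dim\ker u\le2j$.

*Step 2: choice of weights.* Let $(u_{ia})$ be the matrix of $u$. For $T\subseteq A$ with $|T|\le t$, define

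$$E_T=\Big\{y\in\mathbb R^k:\sum_iy_iu_{ia}=0\text{ for all }a\notin T\Big\},$$

and let $\tau^T$ be its Lewis weights. The columns outside $T$ have rank between $n-|T|-2j$ and $n-|T|$, so

$$k-n+|T|\le\dim E_T\le k-n+|T|+2j\le2t.\tag{4}$$

Adding one element to $T$ enlarges $E_T$ by at most one dimension. By Lemma 4, the change in $\tau^T$ is then nonnegative and has sum at most one.

The definition of $A_0$ gives

$$u_{ia}^2\le\frac4{\lambda^2}\quad(a\in A_0),\qquad\sum_{a\in A_0}u_{ia}^2\le\frac{2n}{\lambda^2t}.$$

Let $T'$ be a uniformly random $(t-1)$-subset of $A_0$, let $a$ be uniform in $A_0\setminus T'$, and put $T=T'\cup\{a\}$. There are at least $n/4$ choices for $a$, so $\mathbb E[u_{ia}^2\mid T']\le8/(\lambda^2t)$. We use symmetry and then split $\tau^T=(\tau^T-\tau^{T'})+\tau^{T'}$:

$$\mathbb E\sum_i\tau^T_i\sum_{b\in T}u_{ib}^2=t\,\mathbb E\sum_i\tau_i^Tu_{ia}^2\le t\Big(\frac4{\lambda^2}+2t\cdot\frac8{\lambda^2t}\Big).$$

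We can therefore fix a $t$-set $T$ such that $\tau=\tau^T$ satisfies

$$\sum_i\tau_i\sum_{a\in T}u_{ia}^2\le\frac{20t}{\lambda^2}.\tag{5}$$

*Step 3: a maximization problem.* Define

$$G(x)=\sum_{a\in T}x_a^2+t\,p[x^2],\qquad e_i(x)=\big(|u_i(x)|+v_i(x)^2-1\big)_+ .$$

The form $G$ is positive definite, and $G\le2t$ on $X$. With $M=2t\max_ir_i^6$, let

$$\Phi(x)=G(x)-48\big(\|u(x)\|_\tau^2+\|v(x)\|_\tau^2\big)-M\sum_ie_i(x)^3.$$

Since $|v_i|<1$ on $X$, the function $e_i$ vanishes near every point of $X$ where $u_i=0$. Hence $\Phi$ is twice continuously differentiable near $X$.

Let $x$ maximize $\Phi$ on $X$. From $\Phi(x)\ge\Phi(0)=0$ we get $Me_i(x)^3\le2t$, which implies (3).

Put $F=\{i:e_i(x)>0\}$ and $\nu_i=3Me_i(x)^2$. We claim that

$$\tau(F)\le t/18,\qquad\sum_i\nu_i\le4t.\tag{6}$$

For $i\in F$ we have $u_i(x)^2+v_i(x)^2>u_i(x)^2-|u_i(x)|+1\ge3/4$. So the first bound follows from $\Phi(x)\ge0$. For the second, the derivative of $h\mapsto\Phi(hx)$ at $h=1$ is nonnegative. Thus $\sum_{i\in F}\nu_i(|u_i(x)|+2v_i(x)^2)\le2G(x)\le4t$, and each bracket exceeds one.

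*Step 4: many coordinates of $x$ are $\pm1$.* Suppose that fewer than $2j$ are. By (2) and (6), the form $\sum_{i\in F}\tau_ig_i^2$ on $\hat E_T$ has at most $t/4$ eigenvalues above $1/4$. So there is a subspace $Y\subseteq\hat E_T$ of codimension at most $t/4$ on which this form is at most $\frac14\|g\|_\tau^2$.

Consider the pairs $(z,g)\in\mathbb R^A\times Y$ such that $p[z]=0$, such that $z_a=0$ whenever $|x_a|=1$, and such that

$$u_i(z)=\begin{cases}g_i,&i\notin F,\\-2\operatorname{sgn}(u_i(x))\,v_i(x)\,v_i(z),&i\in F.\end{cases}\tag{7}$$

These are at most $2j+k$ linear conditions. By (4), the solution space has dimension at least

$$n+(k-n+t-t/4)-(2j+k)=t/2.$$

Let $z_T$ agree with $z$ on $T$ and vanish elsewhere. Define a quadratic form on $\mathbb R^A$ by

$$P(z)=\|u(z_T)\|_\tau^2+\sum_i(\tau_i+\nu_i)v_i(z)^2.$$

For a solution $(z,g)$ we have $\tau g\in E_T$, and so $\langle g,u(z)\rangle_\tau=\langle g,u(z_T)\rangle_\tau$. By (7) and Cauchy–Schwarz,

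$$\tfrac34\|g\|_\tau^2-2\|g\|_\tau\sqrt{P(z)}\le\langle g,u(z)\rangle_\tau\le\|g\|_\tau\sqrt{P(z)}.$$

Thus $\|g\|_\tau\le4\sqrt{P(z)}$. In particular $z$ determines $g$, so the vectors $z$ that occur form a space $\mathcal Z$ of dimension at least $t/2$. Using (7) again, we get $\|u(z)\|_\tau^2\le16P(z)+4P(z)$ on $\mathcal Z$.

For $z\in\mathcal Z$ and small $|h|$, the point $x+hz$ lies in $X$. For $i\in F$, condition (7) gives $e_i(x+hz)=e_i(x)+h^2v_i(z)^2$. For $i\notin F$, we have $e_i(x+hz)^3=O(|h|^3)$. Since $x$ is a maximizer, the coefficient of $h^2$ in $\Phi(x+hz)$ is nonpositive. This means that

$$G(z)\le48\big(\|u(z)\|_\tau^2+\|v(z)\|_\tau^2\big)+\sum_i\nu_iv_i(z)^2\le1008\,P(z)\qquad(z\in\mathcal Z).$$

So the trace of $P$ with respect to the inner product given by $G$ is at least $t/2016$.

On the other hand, Cauchy–Schwarz gives, for every $z\in\mathbb R^A$,

$$u_i(z_T)^2\le G(z)\sum_{a\in T}u_{ia}^2,\qquad v_i(z)^2\le\frac{t^2p[f_i^4]\,p[z^2]}{r_i^4}\le\frac{G(z)}{\lambda^2}.$$

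The trace of a squared linear functional is its squared norm. By (4), (5) and (6), the trace of $P$ is therefore at most $(20+2+4)t/\lambda^2<t/2016$. This is a contradiction. ∎

*Proof (of the upper bound in Theorem 1).* Put $j=k+1-m$ and $\ell=\log(1+j/m)=\log((k+1)/m)$. By Lemma 1 we may assume that $\pi$ is $(k+1)$-sparse. At a sensor state $s$ we use the functions $f_{s,w}$ with $\beta(s|w)>0$, padded with zero functions to a list of length $k$.

Suppose first that $32j\le m$. Apply Proposition 1 to each $\pi_s$ with more than $m$ actions. The resulting policy is $m$-sparse, and Lemma 2 applies with $\theta\lesssim\sqrt j/m$ and $\zeta\lesssim1/m$. The error is $O((\sqrt{Hj}+H)/m)$. This suffices because $j/m\le2\ell$.

Now suppose that $32j>m$, so that $\ell\gtrsim1$. We may assume $m\ge64$, since otherwise the claimed bound is of order one. Let $N_i=(8/7)^im$, start from an index with $N_i\ge k+1$, and descend to $i=1$. At stage $i$ all supports have size at most $N_i$. Apply Lemma 3 to those larger than $N_{i-1}$, using the functions $f_{s,w}$ of the current policy. Afterwards all supports have size at most $N_{i-1}$.

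With $\theta_i^2=32\log(128k/m)/N_{i-1}$, Lemma 2 shows that stage $i$ changes the value function by at most

$$\min\{1,\ 4\theta_i\sqrt H+4\theta_i^2H\}\le8\theta_i\sqrt H.$$

The $\theta_i$ form a geometric sequence, and $\log(128k/m)\lesssim\ell$. So the total error is $O(\sqrt{H\ell/m})$. ∎

**Corollary 1.** *Let $K\subseteq[0,1]^k$ be finite and $1\le m\le k$. Every point of $\operatorname{conv}K$ lies within $O\big(\sqrt{\log((k+1)/m)/m}\big)$, in the maximum norm, of a convex combination of at most $m$ points of $K$.*

*Proof.* Take $\gamma=0$, one sensor state, $W=\{1,\dots,k\}$, $A=K$ and $R(w,a)=a_w$. The term $1/m$ is absorbed because $\log(1+1/m)\ge1/(2m)$. ∎

## 5 Examples

The lower bounds come from a simple family of POMDPs. Given $h_1,\dots,h_k\colon A\to[0,1]$, take world states $1,\dots,k$ that share one sensor value. Add an absorbing goal with reward $1$ and its own sensor value. In state $i$, action $a$ earns $h_i(a)$ and leads to the goal with probability $h_i(a)$. Otherwise the state is unchanged.

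If the agent uses $q\in\Delta_A$ at the shared sensor value, then state $i$ has value $\varphi(q[h_i])$, where

$$\varphi(x)=\frac{x}{1-\gamma+\gamma x},\qquad|\varphi(x)-\varphi(y)|\ge\frac{H|x-y|}{(1+Hx)(1+Hy)}.$$

When $Hx\le1$, the last expression is at least $\frac16\min\{1,H|x-y|\}$.

Let $p$ be the distribution to be approximated. A *block* is a set $B\subseteq A$ with $Hp(B)\le1$. A *test* on $B$ is a function $c\colon A\to[-1,1]$ that vanishes outside $B$. We implement it by including $\mathbf 1_B$ and $h=(\mathbf 1_B+c)/2$ among the $h_i$. Since $c=2h-\mathbf 1_B$, each implemented test gives

$$\|V^p-V^q\|_\infty\ge\tfrac1{18}\min\{1,\ H|p[c]-q[c]|\}.\tag{8}$$

As is customary in discrepancy theory [15], we take orthogonal tests near the threshold and random tests far from it.

**Lemma 5.** *For $1\le m\le k$ and $j=k+1-m$,*

$$D(k,m,\gamma)\gtrsim\min\{1,(H+\sqrt{Hj})/k\}.$$

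*Proof.* Let $A=\{0,\dots,k\}$ and $p(a)=\rho:=1/(2\max\{k,H\})$ for $a\ge1$. Then $p(0)\ge1/2$. Partition $\{1,\dots,k\}$ into at most $3H$ sets of size at most $\max\{1,\lfloor k/H\rfloor\}$. These sets are blocks.

On each block $B$, take the discrete cosine basis as tests. This is an orthogonal basis of $\mathbb R^B$ that contains $\mathbf 1_B$. Its members have entries in $[-1,1]$ and squared norm at least $|B|/2$. Altogether we use exactly $k$ functions $h_i$.

Let $q$ have at most $m$ actions. If $q(0)=0$, then some block has $q(B)-p(B)\ge1/(6H)$, and (8) gives a constant error. Otherwise $q$ omits at least $j$ of the actions $1,\dots,k$. Some block $B$ contains at least $\max\{1,j/(3H)\}$ of them. By Parseval's identity, one of its tests satisfies

$$|p[c]-q[c]|^2\ge\frac12\sum_{a\in B}(p(a)-q(a))^2\ge\frac{\rho^2}2\max\Big\{1,\frac j{3H}\Big\}.$$

Now apply (8). ∎

**Lemma 6.** *There is an absolute constant $C_0\ge3$ such that, for $k\ge C_0m$ and $H\le m$,*

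$$D(k,m,\gamma)\gtrsim\min\{1,\sqrt{(H/m)\log(k/m)}\}.$$

*Proof.* Let $b=\lceil H\rceil\le m$ and $r=\lceil m/b\rceil\le2m/b$. Let $p$ be uniform on $b$ disjoint blocks of $2r$ actions each. Fix an integer $1\le d\le r$.

Any $q$ with at most $m$ actions omits $r$ actions of some block $B$. Split these into $d$ groups of size at least $r/(2d)$, and let $c$ be uniform in $\{\pm1\}^B$. By the Paley–Zygmund inequality, a sum of $N$ independent signs is at least $\sqrt N/2$ with probability at least $3/32>1/11$. Independently, the remaining actions of $B$ contribute a nonnegative amount to $p[c]-q[c]$ with probability at least $1/2$. Hence, with probability at least $11^{-d}/2$,

$$p[c]-q[c]\ge\frac{\sqrt{dr/8}}{2rb}.\tag{9}$$

For fixed $q$, condition (9) defines a halfspace in $\mathbb R^B$. The $\varepsilon$-net theorem [4] says that for any finitely supported probability measure on $\mathbb R^N$ and any $\eta\in(0,1/2)$, some $O(N\eta^{-1}\log\eta^{-1})$ points of the support meet every halfspace of measure at least $\eta$. We can therefore fix $O(rd\,11^d)$ tests on each block so that every $q$ with at most $m$ actions satisfies (9) for one of them.

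This uses at most $C_1m\,22^d$ functions $h_i$, for an absolute constant $C_1\ge1$. By (8) and $H/b\ge1/2$, the error is $\gtrsim\sqrt{d/r}$. Take $C_0=(22C_1)^2$ and

$$d=\min\{r,\lfloor\log_{22}(k/(C_1m))\rfloor\}.$$

The second entry is at least $\frac12\log_{22}(k/m)\ge1$. Since $1/r\ge H/(2m)$, the claim follows. ∎

*Proof (of the lower bounds in Theorem 1).* We begin with $D$. If $k\le C_0m$, use Lemma 5 and $\log((k+1)/m)\le j/m$. If $H\ge m$, Lemma 5 gives $D(k,m,\gamma)\ge D(m,m,\gamma)\gtrsim1$. In the remaining case Lemma 6 applies, and its bound dominates $H/m$.

For $L$, take the disjoint union of any POMDP with a copy that has reward $1-R$ and the same sensor states. The ambiguity doubles, and the value function on the copy is $1-V^\pi$. Thus $L(k,m,\gamma)\ge D(\lfloor k/2\rfloor,m,\gamma)$. For $k\ge3m$, this has the order of $D(k,m,\gamma)$.

Finally, let $m<k$. Let $p$ be uniform on $m+1$ actions, and let $h_1,\dots,h_{m+1}$ be their indicators. Every $m$-sparse policy has value $0$ at one of these states. So

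$$L(k,m,\gamma)\ge\varphi\Big(\frac1{m+1}\Big)\gtrsim\min\{1,H/m\}.$$

When $k-m\le H$, we have $\log((k+1)/m)\le2H/m$, so this is the order of $D$. ∎

**Remark 1.** For $\gamma=0$ the sensor states can be treated separately, so $D(k,m,0)$ is exactly the worst-case error in Corollary 1. That corollary is therefore sharp for all $m\le k$.

**Remark 2.** Theorem 1 determines $D$ everywhere. It leaves the order of $L$ open in the window $m+H<k<3m$.

**Remark 3.** The upper bound also applies to the optimal reward for a fixed initial distribution, but there the loss can be smaller. Draw $m$ independent samples from each $\pi_s$ and choose among them uniformly. Until a sample is reused, the process has the same law as under $\pi$. The expected loss is thus at most $(1-\gamma)\sum_t\gamma^t\binom{t+1}2/m=\gamma H^2/m$. Our lower bounds concern a single policy that must serve all initial states, as the policies in the improvement cone do.

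## References

1. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199:339–355, 1994.
2. R. A. Anderson and G. Montúfar. The value function semi-algebraic set in partially observable Markov decision processes. arXiv:2606.03048, 2026.
3. M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91:325–349, 2013.
4. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36:929–965, 1989.
5. M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, pages 183–192, 2015.
6. R. Bozzai, V. Reis, and T. Rothvoss. The vector balancing constant for zonotopes. In *FOCS*, 2023. arXiv:2210.16460.
7. T. Kerdreux, I. Colin, and A. d'Aspremont. An approximate Shapley–Folkman theorem. arXiv:1712.08559, 2017.
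8. D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63:207–212, 1978.
9. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44:1573–1582, 2015. Numbering as in arXiv:1203.5747.
10. G. Montúfar, K. Ghazi-Zahedi, and N. Ay. Geometry and determinism of optimal stationary control in partially observable Markov decision processes. arXiv:1503.07206, 2015.
11. G. Montúfar and J. Rauh. Geometry of policy improvement. arXiv:1704.01785, 2017.
12. J. Müller and G. Montúfar. The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. In *ICLR*, 2022. arXiv:2110.07409.
13. V. Reis. Optimal vector balancing for zonotopes. arXiv:2605.23866, 2026.
14. V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.
15. J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289:679–706, 1985.
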